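# A Short Proof of Fixed-Time Convergence and Fast Saddle Point Evasion for Generalized Gradient Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** GenFlow is a gradient flow with element-wise normalization, introduced by Baranwal, Budhraja, Raj and Hota. Its two principal guarantees are fixed-time convergence under the Polyak-Łojasiewicz (PL) inequality and a uniform bound on the time spent near a non-degenerate saddle point. We derive both from one change of variables, in which the objective value replaces time. The evasion theorem, whose original proof occupies three appendices, then reduces to a Taylor expansion and the integral of a single power. The resulting estimate is dimension-free, holds for every solution, and has an optimal numerical constant. We also determine exactly which choices of constants make the original estimate valid.

## I. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, and suppose that we wish to solve

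$$\min_{x\in\mathbb R^n} f(x)$$

by following a differential equation. The gradient flow $\dot x=-\nabla f(x)$ slows down near every critical point, and a common remedy is to rescale it. Normalized and rescaled flows reach a minimizer in finite time under suitable assumptions [1], [2]. Building on the notion of fixed-time stability [3], the authors in [4], [5] combine two rescalings so that the arrival time is bounded over all initial conditions. Their hypothesis is the PL inequality with modulus $\mu>0$,

$$\|\nabla f(x)\|^2\ge 2\mu\,\big(f(x)-f^*\big),\qquad f^*:=\min f. \tag{1}$$

Normalization also helps at saddle points. Murray, Swenson and Kar [6] bound the time that the normalized flow spends in a small ball around a non-degenerate saddle point. Baranwal, Budhraja, Raj and Hota [7] bring these two lines of work together in the *GenFlow* scheme

$$\dot x_i=-\phi\big(\nabla_i f(x)\big),\qquad \phi(s):=\operatorname{sgn}(s)\Big(|s|^{\frac1{p-1}}+|s|^{\frac1{q-1}}\Big), \tag{2}$$

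where $i=1,\dots,n$, $p>2$ and $1<q<2$.

The two results named in the title of [7] are obtained there by different methods. Convergence [7, Theorem 1] rests on Polyakov's Lyapunov criterion [3]. Evasion [7, Theorem 3], which takes most of the work, follows [6]. Its proof introduces a distance adapted to the Hessian, converts between several norms, integrates the dissipation between first and last visit times, applies Markov's inequality, and sums over dyadic shells.

### A. Statement of Contributions

We give a self-contained proof of both results that uses only calculus and Peano's existence theory.

1. **One lemma for both theorems:** The objective never increases along a solution, so each of its levels is crossed at most once. The time spent in a region is therefore bounded by a one-dimensional integral over levels (Lemma 1). Integrating over $(0,\infty)$ gives convergence, and integrating over an interval around $0$ gives evasion. The adapted distance, visit times, Markov's inequality and dyadic sum all disappear.

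2. **A stronger evasion theorem:** Theorem 2 implies [7, Theorem 3], as shown in Corollary 1. It removes the dimension factor from the small-radius bound, and it does not exclude solutions that converge to the saddle point.

3. **The exact range of constants:** The bound in [7] contains two constants $k_1,k_2$, supplied by an existence statement. Suitable constants always exist, and every choice works when $p\ge3$. For $p$ close to $2$ some choices fail, and we determine exactly which (Proposition 1).

Using the objective value as a parameter and integrating a gradient inequality is an idea of Łojasiewicz [8], who used it to bound the length of gradient trajectories. Kurdyka [9, Theorem 2] and Josz [10, Proposition 7] bound lengths across critical values in this way, and [11, Theorem 9] is the corresponding bound under (1). Also classical are the gradient inequality at a non-degenerate critical point (see, e.g., [12]) and the expression of a settling time as an integral (see, e.g., [13]). Our contribution is to apply these ideas to the evasion time, for which we know of no earlier proof other than that of [6], [7]. For the convergence theorem the gain is modest: the dissipation estimate is the one in [7], and Lemma 1 replaces the appeal to [3]. The minimax result of [7] concerns a different vector field and is not treated here.

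### B. Technical Preliminaries

*1) Notation:* We write $\|\cdot\|$ for the Euclidean norm, $B_r(x)$ for the open ball, and $\mathcal L^1$ for Lebesgue measure on $\mathbb R$. Set

$$\alpha:=\frac{p}{2(p-1)}\in\Big(\frac12,1\Big),\qquad \beta:=\frac{q}{2(q-1)}>1 .$$

A *solution* is a $C^1$ curve $x:[0,T)\to\mathbb R^n$, with $T\le\infty$, that satisfies (2). The time it spends in an open set $U$ is

$$\tau(U):=\mathcal L^1\big(\{t\in(0,T):x(t)\in U\}\big).$$

*2) Background and Preliminary Results:* The right-hand side of (2) is continuous. By Peano's theory [14, Ch. II], a maximal solution starts from every point, and a bounded maximal solution has $T=\infty$. Solutions need not be unique, and our upper bounds hold for all of them.

For $\mu>0$, define

$$w(s):=(2\mu|s|)^{\alpha}+n^{1-\beta}(2\mu|s|)^{\beta}.$$

Keeping only the first term on $(0,1)$ and only the second on $(1,\infty)$ gives

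$$\int_0^\infty\frac{ds}{w(s)}\le \bar T(\mu,n):=\frac{1}{(2\mu)^\alpha(1-\alpha)}+\frac{n^{\beta-1}}{(2\mu)^\beta(\beta-1)} . \tag{3}$$

**Lemma 1 (Time Spent in a Region).** *Let $f\in C^1(\mathbb R^n,\mathbb R)$, $c\in\mathbb R$ and $\mu>0$. Let $U\subseteq\mathbb R^n$ be open and let $J$ be an interval. Suppose that, on $U$,*

$$\nabla f\ne0,\qquad \|\nabla f\|^2\ge2\mu|f-c|,\qquad f-c\in J .$$

*Then every solution satisfies $\tau(U)\le\int_J ds/w(s)$.*

*Proof.* Put $u(t):=f(x(t))-c$ and $g:=\nabla f(x(t))$. By the chain rule,

$$-\dot u=\sum_{i=1}^n\big(|g_i|^{2\alpha}+|g_i|^{2\beta}\big)\ \ge\ \|g\|^{2\alpha}+n^{1-\beta}\|g\|^{2\beta}. \tag{4}$$

To check the inequality for $g\ne0$, note that the numbers $\theta_i=g_i^2/\|g\|^2\in[0,1]$ sum to $1$. Hence $\sum\theta_i^\alpha\ge1$, and $\sum\theta_i^\beta\ge n^{1-\beta}$ by convexity.

Thus $u$ is non-increasing. On the open set $E:=\{t\in(0,T):x(t)\in U\}$ we have $\dot u<0$ and $|\dot u|\ge w(u)$. A monotone function that takes a value twice is constant in between, so $u$ is one-to-one on $E$. The substitution $s=u(t)$ now gives

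$$\tau(U)=\int_E dt=\int_{u(E)}\frac{ds}{|\dot u(u^{-1}(s))|}\le\int_J\frac{ds}{w(s)} .\qquad\blacksquare$$

The set $E$ need not be an interval, so the lemma already counts all repeated visits to $U$.

## II. Fixed-Time Convergence of GenFlow

We first apply Lemma 1 at a global minimum. This yields [7, Theorem 1], with the same settling time.

**Theorem 1 (Fixed-Time Convergence).** *Suppose $f\in C^1(\mathbb R^n,\mathbb R)$ satisfies (1) and has a unique minimizer $x^*$. Then every solution satisfies $x(t)=x^*$ for all $t\ge\bar T(\mu,n)$ in its domain.*

*Proof.* By (1), Lemma 1 applies with $c=f^*$, $U=\mathbb R^n\setminus\{x^*\}$ and $J=(0,\infty)$. By (3), the total time spent away from $x^*$ is at most $\bar T(\mu,n)$. A solution that reaches $x^*$ stays there, because $f$ cannot increase along it. $\blacksquare$

**Remark 1 (Global existence and stability).** The source [7] leaves global existence implicit, and it can be checked as follows. An index that maximizes $|g_i|$ also maximizes $|\dot x_i|$, so $\|g\|\|\dot x\|\le n|g_i||\dot x_i|\le-n\dot u$ for that index. While $u>0$, inequality (1) then gives $\|\dot x\|\le -n\dot u/\sqrt{2\mu u}$. Hence every solution has length at most $n\sqrt{2u(0)/\mu}$. A maximal solution is therefore bounded, exists for all time, ends at $x^*$, and satisfies

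$$\|x(t)-x^*\|\le n\sqrt{2\big(f(x(0))-f^*\big)/\mu}\qquad(t\ge0). \tag{5}$$

In particular, $x^*$ is Lyapunov stable, and so it is globally fixed-time stable.

**Remark 2 (Momentum).** The variant GenFlow(M) of [7] is

$$\dot x_i=-v_i-\phi(\nabla_if(x)),\qquad \dot v_i=\nabla_if(x)-\phi(v_i).$$

As in [7], put $F(x,v):=f(x)+\frac12\|v\|^2$, which satisfies (1) on $\mathbb R^{2n}$ with modulus $\min\{1,\mu\}$. The cross terms in $\dot F$ cancel, so (4) holds in dimension $2n$ with $g=\nabla F$. Lemma 1 uses the dynamics only through (4), so the proof of Theorem 1 applies to $F$. Maximal solutions are global, since (5) at $t=0$ shows that $F$ has bounded sublevel sets. Thus $(x,v)=(x^*,0)$ from time $\bar T(\min\{1,\mu\},2n)$ onward, which is [7, Theorem 2].

## III. Saddle Point Evasion in a Fixed Time

Near a saddle point, inequality (1) holds with $|f(x)-f(x^*)|$ on the right, and Lemma 1 was stated to allow this. Throughout this section we work under the following assumption.

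**Assumption 1.** The function $f$ is in $C^2(\mathbb R^n,\mathbb R)$, $\nabla f(x^*)=0$, and the Hessian $H:=D^2f(x^*)$ is non-singular.

This covers every non-degenerate saddle point. Let $\Lambda_{\min}$ and $\Lambda_{\max}$ be the smallest and largest absolute values of the eigenvalues of $H$, and write $\tau_r:=\tau\big(B_r(x^*)\setminus\{x^*\}\big)$.

**Theorem 2 (Fast Evasion of Saddle Points).** *Under Assumption 1, fix $0<\mu<\Lambda_{\min}$ and $L>\Lambda_{\max}$. There is $\rho>0$ such that, for every $r\in(0,\rho]$ and every solution,*

$$\tau_r\le\min\left\{\frac{1}{1-\alpha}\,\frac{L^{1-\alpha}}{\mu^{\alpha}}\;r^{2-2\alpha},\ \ 2\bar T(\mu,n)\right\}. \tag{6}$$

*Proof.* Put $z:=x-x^*$ and $c:=f(x^*)$. Taylor's theorem gives

$$\nabla f(x)=Hz+o(\|z\|),\qquad 2\big(f(x)-c\big)=z^\top Hz+o(\|z\|^2). \tag{7}$$

Since $\Lambda_{\min}\|z\|\le\|Hz\|\le\Lambda_{\max}\|z\|$, the quantity $|z^\top Hz|$ is at most $\|Hz\|^2/\Lambda_{\min}$ and at most $\Lambda_{\max}\|z\|^2$. The strict inequalities $\mu<\Lambda_{\min}$ and $L>\Lambda_{\max}$ absorb the remainders in (7). So there is $\rho>0$ such that, for $0<\|z\|<\rho$,

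$$\nabla f(x)\neq0,\qquad 2\mu|f(x)-c|\le\|\nabla f(x)\|^2,\qquad 2|f(x)-c|\le L\|z\|^2 .$$

Apply Lemma 1 with $U=B_r(x^*)\setminus\{x^*\}$ and $J=[-Lr^2/2,\,Lr^2/2]$:

$$\tau_r\le2\int_0^{Lr^2/2}\frac{ds}{w(s)}\le2\int_0^{Lr^2/2}\frac{ds}{(2\mu s)^\alpha}=\frac{L^{1-\alpha}\,r^{2-2\alpha}}{(1-\alpha)\,\mu^\alpha}.$$

The first inequality together with (3) also gives $\tau_r\le2\bar T(\mu,n)$. $\blacksquare$

It remains to put (6) in the form used in [7]. For solutions that do not converge to $x^*$ and for all small $r$, [7, Theorem 3] asserts that

$$\tau_r\le\min\{C_p(r),C_q(r)\},\qquad C_m(r):=n^{\frac1{m-1}}\,\frac{8k_1}{k_2^{\frac m{m-1}}}\,\frac{\Lambda_{\max}^{\frac{m-2}{2(m-1)}}}{\Lambda_{\min}^{\frac m{2(m-1)}}}\;r^{\frac{m-2}{m-1}} . \tag{8}$$

The constants come from [7, Lemma 4], which states that there exist $k_1>\frac12$ and $k_2<1$ such that, near $x^*$,

$$|f(x)-c|\le k_1\,z^\top|H|z,\qquad \|\nabla f(x)\|_1\ge k_2\|Hz\|_1,$$

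where $|H|:=(H^2)^{1/2}$. By (7) and $|z^\top Hz|\le z^\top|H|z$, every pair $k_1>\frac12$, $0<k_2<1$ has this property. We are therefore free to choose any such pair.

**Corollary 1 (The Original Bound).** *Under Assumption 1, let $k_1>\frac12$ and $0<k_2<1$ satisfy*

$$K:=n^{\frac1{p-1}}\,\frac{8k_1}{k_2^{\frac p{p-1}}}\ >\ \frac{2(p-1)}{p-2}=\frac1{1-\alpha}. \tag{9}$$

*Then (8) holds for all sufficiently small $r$, uniformly over all solutions. For every $p>2$, condition (9) is met by $k_1=\frac{p-1}{2(p-2)}$ with any $k_2\in(0,1)$. For $p\ge3$, it is met by every pair.*

*Proof.* We have $C_p(r)=K\Lambda_{\max}^{1-\alpha}\Lambda_{\min}^{-\alpha}\,r^{2-2\alpha}$. By (9), this exceeds the first term in (6) once $\mu$ and $L$ are close enough to $\Lambda_{\min}$ and $\Lambda_{\max}$. As $r\to0$ we have $C_p(r)\to0$ and $C_q(r)\to\infty$, so the minimum in (8) is $C_p(r)$ for small $r$. The last two claims follow from $K>8k_1>4$. $\blacksquare$

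This completes the proof of [7, Theorem 3]. The next statement is not needed for that proof. It shows that (9) excludes only constants for which the bound is false.

**Proposition 1 (Tightness).** *For every $n\ge2$, $p>2$ and $q\in(1,2)$, there is a $C^2$ function with a non-degenerate saddle point at $0$ and $\Lambda_{\min}=\Lambda_{\max}=1$, together with a solution that converges to a local minimizer, such that*

$$\tau_r>\frac{r^{2-2\alpha}}{1-\alpha}\qquad\text{for all sufficiently small } r>0 .$$

*Hence the factor $1/(1-\alpha)$ in (6) cannot be lowered. Moreover, for $n\ge2$, the bound (8) is valid for all $f$ if and only if (9) holds.*

*Proof.* See Appendix A. $\blacksquare$

**Remark 3.** Condition (9) does not appear in [7] because of a slip in the dyadic sum of [7, Appendix C]. The $i$-th shell is given the weight $2^{-i}$ there, whereas the single-shell estimate yields $2^{-i(p-2)/p}$. The sum of these weights is unbounded as $p\downarrow2$, and the corresponding series for $q$ diverges.

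**Remark 4.** For the normalized flow $\dot x=-\nabla f/\|\nabla f\|$, relation (4) becomes $-\dot u=\|g\|$. The proofs of Lemma 1 and Theorem 2, with $w(s)=\sqrt{2\mu|s|}$, then give $\tau_r\le2\sqrt{L/\mu}\;r$. So the bound $C\sqrt{\Lambda_{\max}/\Lambda_{\min}}\;r$ of [6, Theorem 11], proved there for $C>4$, holds for every $C>2$. The quadratic example in [6, Section III-B] shows that no $C<2$ is possible.

## IV. Conclusion and Future Work

Fixed-time convergence and saddle point evasion for GenFlow follow from the same integral, taken over different ranges of objective values. This shortens the proof of the evasion theorem and identifies its optimal numerical constant. Our tightness example has $\Lambda_{\min}=\Lambda_{\max}$, and we have not determined whether the dependence of (6) on the ratio $\Lambda_{\max}/\Lambda_{\min}$ is optimal. It would also be useful to have a version of Lemma 1 for discretizations along which the objective is not monotone.

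## Appendix A: Proof of Proposition 1

Put $a:=2\alpha-1\in(0,1)$ and $\gamma:=\beta-\alpha>0$, so that $\phi(s)=s^a+s^{a+2\gamma}$ for $s\ge0$. Define

$$h(s):=s(1-|s|^\gamma),\qquad G(s):=\int_0^s h,\qquad f(x):=-G(x_1)+\sum_{i=2}^nG(x_i).$$

Then $f\in C^2$, $\nabla f(0)=0$ and $D^2f(0)=\operatorname{diag}(-1,1,\dots,1)$. The point $e_1=(1,0,\dots,0)$ is a local minimizer. The flow (2) decouples into

$$\dot x_1=\phi(h(x_1)),\qquad \dot x_i=-\phi(h(x_i))\quad(i\ge2).$$

The function $\phi\circ h$ is positive on $(0,1)$ and vanishes to order $a<1$ at both endpoints. Therefore

$$\Theta(y):=\int_0^y\frac{ds}{\phi(h(s))}$$

is finite and strictly increasing on $[0,1]$. Let $y(t)$ be its inverse, extended by $0$ for $t<0$ and by $1$ for $t>\Theta(1)$. Then $y\in C^1(\mathbb R)$ and $\dot y=\phi(h(y))$. With $t_0:=\Theta(\frac12)$, the curve

$$x(t):=\big(y(t-t_0),\ y(t_0-t),\ 0,\dots,0\big),\qquad t\ge0,$$

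is a solution. It arrives at the origin along the second axis, leaves at once along the first, and ends at $e_1$. For $r<\frac12$ it has $\tau_r=2\Theta(r)$.

When $0<s<a^{1/\gamma}$, Bernoulli's inequality gives

$$\phi(h(s))\le s^a\big(1-as^\gamma+s^{2\gamma}\big)<s^a .$$

Consequently, for all small $r$,

$$\tau_r=2\Theta(r)>\frac{2r^{1-a}}{1-a}=\frac{r^{2-2\alpha}}{1-\alpha}.$$

If (9) fails, the right-hand side is at least $C_p(r)$, so (8) fails. The converse is Corollary 1. $\blacksquare$

**Remark 5.** The solution above exploits non-uniqueness, but the constants must be restricted even among unique solutions if (8) is to hold uniformly in the initial point. The solution from $(\delta,0,\dots,0)$, with $0<\delta<1$, is unique: $x_1$ is determined by separation of variables until it reaches $1$, and the signs in the decoupled system keep $x_1$ at $1$ thereafter and every other coordinate at $0$. For small $r$ and sufficiently small $\delta$, this solution has

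$$\tau_r=\Theta(r)-\Theta(\delta)>\frac{p-1}{p-2}\,r^{\frac{p-2}{p-1}}.$$

For $n=2$, $p=2.1$, $k_1=0.55$ and $k_2=0.95$, the coefficient on the right is $11$, while $K<10$.

## References

[1] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, no. 11, pp. 1993–2000, 2006.

[2] O. Romero and M. Benosman, "Finite-time convergence in continuous-time optimization," in *Proc. International Conference on Machine Learning*, 2020, pp. 8200–8209.

[3] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Automatic Control*, vol. 57, no. 8, pp. 2106–2110, 2012.

[4] K. Garg and D. Panagou, "Fixed-time stable gradient flows: Applications to continuous-time optimization," *IEEE Trans. Automatic Control*, vol. 66, no. 5, pp. 2002–2015, 2021.

[5] P. Budhraja, M. Baranwal, K. Garg, and A. Hota, "Breaking the convergence barrier: Optimization via fixed-time convergent flows," in *Proc. AAAI Conference on Artificial Intelligence*, vol. 36, 2022, pp. 6115–6122.

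[6] R. Murray, B. Swenson, and S. Kar, "Revisiting normalized gradient descent: Fast evasion of saddle points," *IEEE Trans. Automatic Control*, vol. 64, no. 11, pp. 4818–4824, 2019. Numbering follows arXiv:1711.05224.

[7] M. Baranwal, P. Budhraja, V. Raj, and A. R. Hota, "Generalized gradient flows with provable fixed-time convergence and fast evasion of non-degenerate saddle points," *IEEE Trans. Automatic Control*, vol. 69, pp. 2281–2293, 2024. Numbering and comments refer to arXiv:2212.03765.

[8] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," in *Seminari di Geometria 1982–1983*, Università di Bologna, 1984, pp. 115–117.

[9] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Annales de l'Institut Fourier*, vol. 48, no. 3, pp. 769–783, 1998.

[10] C. Josz, "Global convergence of the gradient method for functions definable in o-minimal structures," arXiv:2303.03534, 2023.

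[11] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," arXiv:1908.01089, 2019.

[12] P. M. N. Feehan, "Resolution of singularities and geometric proofs of the Łojasiewicz inequalities," arXiv:1708.09775, 2017.

[13] R. Aldana-López, D. Gómez-Gutiérrez, E. Jiménez-Rodríguez, J. D. Sánchez-Torres, and M. Defoort, "Enhancing the settling time estimation of a class of fixed-time stable systems," *International Journal of Robust and Nonlinear Control*, 2019, doi:10.1002/rnc.4600.

[14] P. Hartman, *Ordinary Differential Equations*, 2nd ed. SIAM, 2002.
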